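\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\title[Round robin stabilization by looking back one sweep]
{Stabilization under round robin scheduling: a short proof by looking back one sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maheshwari, Srikant and Chatterjee proved that a stabilizing feedback for a
control-affine system still confines small initial states to any prescribed
ball when its $m$ components are amplified by $m$ and applied one at a time in
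a sufficiently fast cycle. We give a short, self-contained proof of their
theorem. It needs only that the scheduled vector fields be continuous and
vanish at the origin, and that their mean have a Hurwitz Jacobian there. If a
trajectory reached the boundary of a suitable ellipsoid for the first time,
then its displacement over the preceding cycle would point both outward and
inward. No comparison of trajectories, change of variables, Gronwall
inequality or induction is involved. Looking backward in the same way gives
their theorem on asymptotic stability under switching frequencies that are
raised to infinity at separated instants. For locally Lipschitz fields, which
is their setting, it also gives local exponential stability above an explicit
constant frequency and, with the classical converse Lyapunov theorem, their
results on basins of attraction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

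Let a plant with state in $\R^d$ be driven by $m$ scalar inputs according to
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t))+\sum_{k=1}^m g_k(x(t))\,u_k(t),
\end{equation}
and let $u_k=\phi_k(x)$ be a feedback that stabilizes the origin. If the inputs
share a channel that serves only one of them at a time, this feedback cannot be
implemented as designed. Maheshwari, Srikant and Chatterjee \cite{MSC19}
analyzed the following substitute:
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item each $\phi_k$ is multiplied by $m$;
\item the inputs take turns in cyclic order, each for $\tau$ units of time, and
an input is zero outside its turn.
\end{enumerate}
We call a time interval of length $m\tau$ a \emph{sweep}. Their main theorem
\cite[Theorem 2.4]{MSC19} concerns sufficiently regular data for which the
origin is a hyperbolic, asymptotically stable equilibrium of the nominal closed
loop. It says that for every $\eps>0$, all trajectories starting close enough
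to the origin stay within distance $\eps$ of it, provided $\tau$ is small
enough. The proof in \cite{MSC19} combines the chattering lemma, a theorem of
Filippov on continuous dependence, an Alekseev-type bound, and an induction
over a sequence of auxiliary nominal trajectories.

The purpose of this article is to replace that proof by one observation. Take a
small ellipsoid across whose boundary the nominal vector field $F$ points
inward, and suppose that a scheduled trajectory reaches the boundary for the
first time, at a point $p$. Its displacement over the sweep that has just ended
points outward, because it leads from the interior to $p$. But every input was
active for exactly $\tau$ units of time during that sweep, wherever in the
cycle it began. So the displacement is $m\tau F(p)+o(\tau)$, which points
inward. Written out in full, this is a choice of constants and one chain of
inequalities. It requires only continuity of the scheduled vector fields and a
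Hurwitz linearization of $F$.

Stability under fast switching belongs to averaging theory, and conclusions of
this kind are known there under various hypotheses. Our contribution is the
proof. The earlier arguments known to us proceed in one of the following ways:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item they compare true and averaged trajectories on finite intervals and then
concatenate the estimates \cite{MA00,MSC19};
\item they remove the oscillation by a near-identity change of the state, which
has to be differentiated \cite[Chapter 10]{Kha02}, \cite{MMQ06};
\item they show that a Lyapunov function decreases along a sequence of sampling
times, and control the motion between samples \cite{AP99,TPA99};
\item for linear systems, they estimate a product of matrix exponentials
\cite{PRS08,MC26}, or pass to a time-delay system and construct a
Lyapunov--Krasovskii functional \cite{FZ20}.
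\end{itemize}
The works \cite{AP99,TPA99} are the closest to ours. We also borrow two ideas.
Integration backward over one period is the starting point of Fridman and Zhang
\cite{FZ20}. Examining the recent past only when a trajectory reaches a new
level is Razumikhin's technique for delay equations \cite[Chapter 5]{HVL93}.
Remark \ref{rem:compare} says what is saved by combining them.

The assumptions and results are in \S\ref{sec:main}; the main one is Theorem
\ref{thm:main}, and the others cover the remaining theorems of \cite{MSC19}. An
example is worked out in \S\ref{sec:example}, and \S\ref{sec:conc} concludes.
The proofs are in the appendices. \emph{The whole proof of the main theorem
consists of \S\ref{app:elementary} and \S\ref{app:main}.}

\subsection*{Notations}
We write $[m]=\{1,\dots,m\}$, and $\norm{\cdot}$ for the Euclidean norm. The
symbols $\ip{\cdot}{\cdot}$ and $|\cdot|$ denote an inner product on $\R^d$,
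fixed in \S\ref{ssec:premise}, and its norm. We put
$B_r=\{x\in\R^d: |x|\le r\}$.

\section{Main Results}\label{sec:main}

\subsection{Stability Definitions}
We use the notions of \cite[Definition 2.1]{MSC19}, in which the switching time
is a parameter that may be chosen after the tolerance $\eps$.

\begin{definition}\label{def:stab}
Consider a scheduled system with state $y$ and initial condition
$y(t_0)=\bar x$. Its origin is
\begin{enumerate}[label=(D-\alph*),leftmargin=*]
\item\label{D:a} \emph{uniformly stable} if, given $\eps>0$, one can choose
$\Delta>0$ and a switching time, independently of $t_0$, so that
$\norm{\bar x}\le\Delta$ implies $\norm{y(t)}\le\eps$ for all $t\ge t_0$;
\item\label{D:b} \emph{uniformly asymptotically stable} if this choice can be
made so that, in addition, for each $\eta>0$ there is $\tilde T>0$, independent
of $t_0$, for which $\norm{\bar x}\le\Delta$ implies $\norm{y(t)}\le\eta$ for
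all $t\ge t_0+\tilde T$.
\end{enumerate}
\end{definition}

Our vector fields are continuous, so solutions exist by Peano's theorem,
applied between consecutive switches. We do not assume uniqueness: every
assertion concerns all maximal solutions. A maximal solution that stays in a
compact set is defined for all $t\ge t_0$.

\subsection{Premise}\label{ssec:premise}
Define the scheduled vector fields and the nominal one by
\[
F_k:=f+m\,g_k\phi_k\quad(k\in[m]),\qquad
F:=f+\sum_{k=1}^m g_k\phi_k=\frac1m\sum_{k=1}^m F_k .
\]
We assume throughout that
\begin{enumerate}[label=(H-\roman*),leftmargin=*]
\item\label{H:1} each $F_k$ is continuous on $\R^d$, and $F_k(0)=0$;
\item\label{H:2} $F$ is differentiable at $0$, and its Jacobian $A$ there is
Hurwitz.
\end{enumerate}
Where explicitly stated, we also assume that
\begin{enumerate}[label=(H-\roman*),leftmargin=*,start=3]
\item\label{H:3} each $F_k$ is locally Lipschitz.
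\end{enumerate}

All three conditions hold in the setting of \cite{MSC19}. There $f$ and the
$g_k$ are $C^1$, $f(0)=0$, $\phi_k(0)=0$, the field $F$ is $C^2$ near $0$, and
$0$ is a hyperbolic, locally asymptotically stable equilibrium of $F$.
Hyperbolicity excludes eigenvalues of $A$ on the imaginary axis and stability
excludes those to its right, which gives \ref{H:2}. Moreover,
\cite[\S2.1]{MSC19} admits only right-hand sides that are locally Lipschitz in
the state, which gives \ref{H:1} and \ref{H:3}.

By \ref{H:2} there are an inner product and constants $\lambda,R>0$ with
\begin{equation}\label{eq:inward}
\ip{x}{F(x)}\le-\lambda|x|^2\qquad\text{for all }x\in B_R ;
\end{equation}
see \S\ref{app:elementary}. We fix any such choice.

\subsection{Main Results}
We treat a constant switching frequency first, then increasing frequencies, and
finally basins of attraction.

\subsubsection{Uniform stability under constant switching frequency}
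For $\tau>0$ and $s\ge0$, the round robin scheme selects the index
$\sigma(s,\tau):=1+(\lfloor s/\tau\rfloor \bmod m)$. The scheduled system is
\begin{equation}\label{eq:const}
\dot y(t)=F_{\sigma(t-t_0,\tau)}(y(t)),\qquad y(t_0)=\bar x,\quad t\ge t_0 .
\end{equation}
The following theorem, proved in \S\ref{app:main}, contains
\cite[Theorem 2.4]{MSC19}.

\begin{theorem}\label{thm:main}
Assume \ref{H:1} and \ref{H:2}. For every $\eps>0$ there exist
$\Delta,\bar\tau>0$, independent of $t_0$, such that for every
$\tau\in(0,\bar\tau]$ every solution of \eqref{eq:const} satisfies
\[
\norm{\bar x}\le\Delta\quad\Longrightarrow\quad
\norm{y(t)}\le\eps\ \text{ for all }t\ge t_0 .
\]
In particular, the origin is uniformly stable in the sense of \ref{D:a}.
\end{theorem}

\begin{remark}\label{rem:compare}
An argument that samples a Lyapunov function forward in time, as in
\cite{AP99,TPA99}, has three parts: a decrease estimate throughout a region, a
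bound on the excursions between samples, and an induction that keeps the
samples in the region. In our proof the window \emph{ends} at the first exit
time. The trajectory is then inside the ellipsoid on the whole window by
definition, and there is only one window to examine. The decrease estimate
reduces to \eqref{eq:inward} at a single point, and nothing has to be iterated.
In contrast with \cite{FZ20}, no delay system or functional is formed. In
contrast with \cite{MSC19}, nominal trajectories never appear.
\end{remark}

With a Lipschitz constant in place of uniform continuity, the same chain of
inequalities gives the exponential stability familiar from averaging
\cite{AP99}, with an explicit threshold. The proof is in \S\ref{app:exp}.

\begin{proposition}\label{prop:exp}
Assume \ref{H:1}--\ref{H:3}, and let $L$ be a common Lipschitz constant of the
$F_k$ on $B_R$ for the norm $|\cdot|$. Suppose that $h:=m\tau<2\lambda/L^2$, so
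that
\[
q:=\frac{1+L^2h^2/2}{1+\lambda h}<1 .
\]
If $|\bar x|\le e^{-2}R$, then the solution of \eqref{eq:const} satisfies
$|y(t)|\le e^2q^{\lfloor (t-t_0)/h\rfloor}|\bar x|$ for all $t\ge t_0$.
\end{proposition}

\subsubsection{Uniform asymptotic stability under increasing switching frequencies}
Fix any $T>0$. By a \emph{profile} we mean a non-increasing, piecewise constant
function $\tilde\tau:[0,\infty)\to(0,\infty)$ whose jumps are at least $T$
apart. The time-varying switching times of \cite{MSC19} are held constant on
consecutive intervals of length $T$ and tend to $0$, so they are profiles. A
profile defines the system
\begin{equation}\label{eq:var}
\dot z(t)=F_{\sigma(t-t_0,\,\tilde\tau(t-t_0))}(z(t)),\qquad
z(t_0)=\bar x,\quad t\ge t_0 .
\end{equation}
The next result, proved in \S\ref{app:as}, contains \cite[Theorem 2.5]{MSC19}.
It also shows that the rate at which the switching time tends to $0$ is
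immaterial.

\begin{theorem}\label{thm:as}
Assume \ref{H:1} and \ref{H:2}. For every $\eps>0$ there exist
$\Delta,\bar\tau>0$, independent of $t_0$, with the following properties. Let
$\tau'\le\bar\tau$ be any profile tending to $0$, for instance
$\tau'(s)=\bar\tau/(1+\lfloor s/T\rfloor)$. Then for every profile
$\tilde\tau\le\tau'$ and every solution of \eqref{eq:var} with
$\norm{\bar x}\le\Delta$,
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $\norm{z(t)}\le\eps$ for all $t\ge t_0$;
\item for each $\eta>0$ we have $\norm{z(t)}\le\eta$ for all
$t\ge t_0+\tilde T$, where $\tilde T$ does not depend on $t_0$, $\tilde\tau$,
$\bar x$ or the solution.
\end{itemize}
In particular, the origin is uniformly asymptotically stable in the sense of
\ref{D:b}.
\end{theorem}

\subsubsection{Basins of attraction}
Let $\mathcal D$ be the basin of attraction of $0$ for $\dot x=F(x)$. The
following theorem is proved in \S\ref{app:basin}.

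\begin{theorem}\label{thm:basin}
Assume \ref{H:1}--\ref{H:3}. For every compact set $K\subset\mathcal D$ there
is $\bar\tau>0$ such that, for all $\bar x\in K$,
\begin{itemize}[label=$\circ$,leftmargin=*]
\item the solution of \eqref{eq:var} tends to $0$ for every profile
$\tilde\tau\le\bar\tau$ that tends to $0$;
\item the solution of \eqref{eq:const} tends to $0$ exponentially for every
constant $\tau\in(0,\bar\tau]$.
\end{itemize}
\end{theorem}

The first assertion gives \cite[Theorem 2.10]{MSC19} when $K$ is a point, and
\cite[Theorem 2.11]{MSC19} when $K$ is a compact sublevel set of a Lyapunov
function.

\section{An Illustrative Example}\label{sec:example}

Let $d=m=2$ and $f(x)=-x/2$, let $g_1,g_2$ be the coordinate vectors, and let
$\phi_1(x)=x_2$, $\phi_2(x)=-x_1$. Then $F_k(x)=A_kx$ with
\[
A_1=\begin{pmatrix}-1/2&2\\0&-1/2\end{pmatrix},\qquad
A_2=\begin{pmatrix}-1/2&0\\-2&-1/2\end{pmatrix},
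\]
and \eqref{eq:inward} holds for the Euclidean inner product, $\lambda=1/2$ and
every $R$. At $x=(a,a)\ne0$ we have $\ip{x}{F_1(x)}=a^2>0$. Thus no disc about
the origin is invariant for the scheduled system, however small $\tau$ is. The
instantaneous velocity at an exit point yields no contradiction, and this is
why the proof looks back over a whole sweep.

Here $L^2=9/4+\sqrt5<9/2$, so Proposition \ref{prop:exp} guarantees exponential
stability for $\tau\le1/9$. For comparison, the transition matrix of one sweep
is
\[
e^{\tau A_2}e^{\tau A_1}
=e^{-\tau}\begin{pmatrix}1&2\tau\\-2\tau&1-4\tau^2\end{pmatrix}.
\]
Its spectral radius is $e^{-\tau}$ for $\tau\le1$, and
$(7+4\sqrt3)e^{-2}>1$ for $\tau=2$. The threshold is therefore conservative,
but some restriction on $\tau$ is necessary.

\section{Concluding remarks and future research directions}\label{sec:conc}

The main theorem of \cite{MSC19} rests on two facts: the nominal field points
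into a small ellipsoid, and every sweep gives equal time to all inputs. The
order of the inputs within a sweep plays no part in the estimate. The threshold
of Proposition \ref{prop:exp} accordingly ignores commutators, and it would be
interesting to know whether the backward estimate can be refined to include
them, as the linear bounds of \cite{PRS08,MC26} do.

\appendix

\section{Essential Ingredients}

\subsection{Two elementary facts}\label{app:elementary}
The first is \eqref{eq:inward}, which is Lyapunov's classical construction. The
matrix $P:=\int_0^\infty e^{sA^\top}e^{sA}\dd s$ is positive definite and
satisfies $A^\top P+PA=-I$. With $\ip{x}{x'}:=x^\top Px'$ we get
$\ip{x}{F(x)}=-\frac12\norm{x}^2+o(\norm{x}^2)$ as $x\to0$. Since $|\cdot|$ and
$\norm{\cdot}$ are equivalent, \eqref{eq:inward} follows.

The second is that $\sigma(\cdot,\tau)$ has period $m\tau$ and takes each value
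for $\tau$ units of time per period. Hence, for every interval
$J\subset[0,\infty)$ of length $m\tau$ and all real numbers $a_1,\dots,a_m$,
\begin{equation}\label{eq:sweep}
\int_J a_{\sigma(s,\tau)}\dd s=\tau\sum_{k=1}^m a_k .
\end{equation}

The right-hand sides of \eqref{eq:const} and \eqref{eq:var} depend on time only
through $t-t_0$, so \emph{we take $t_0=0$ from now on}. We abbreviate the
active index at time $s$ to $\sigma(s)$.

\subsection{Looking back with a Lyapunov function}\label{app:lyap}
This subsection is needed only for Theorems \ref{thm:as} and \ref{thm:basin}.
It is a backward-looking variant of the sampled Lyapunov method of
\cite{AP99,TPA99}.

Assume \ref{H:1}. A \emph{Lyapunov function} is a $C^1$ function $V$ on an open
neighborhood $D$ of $0$ such that $V(0)=0$, and $V>0$ and $\nabla V\cdot F<0$
on $D\setminus\{0\}$. We put $X_\theta:=\{x\in D:V(x)\le\theta\}$.

\begin{lemma}\label{lem:back}
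Let $X_\theta$ be compact and $0<c\le\theta$. There exist $h,\rho,\tau_c>0$
such that, for every profile $\tilde\tau$ and every solution $z$ of
\eqref{eq:var}:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item if $z$ stays in $X_\theta$ on an interval of length at most $h$, then
$V(z)$ varies by less than $c/2$ on that interval;
\item if $t\ge h$, if $z\in X_\theta$ and $\tilde\tau\le\tau_c$ on $[t-h,t]$,
and if $V(z(t))\ge c$, then $V(z(t))\le V(z(t-h))-\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_k:=\nabla V\cdot F_k$, with mean $w:=\nabla V\cdot F$. By compactness
there are $C,\gamma>0$ such that all $|w_k|$ and $\norm{F_k}$ are at most $C$
on $X_\theta$, and $w\le-3\gamma$ on $\{c\le V\le\theta\}$. By uniform
continuity choose $h\in(0,T]$ with $Ch<c/2$ such that
$|w_k(x)-w_k(p)|\le\gamma$ for all $k$ whenever $x,p\in X_\theta$ and
$\norm{x-p}\le Ch$. Set $\tau_c:=\gamma h/(4Cm)$ and $\rho:=\gamma h$. Part (a)
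follows from $Ch<c/2$.

For (b), let $p:=z(t)$. Since $h\le T$, the window $[t-h,t]$ splits into at
most two intervals inside which $\tilde\tau$ is constant. By \eqref{eq:sweep},
whole sweeps contribute nothing to the integral of $w_{\sigma(s)}(p)-w(p)$.
After removing them, a set of length at most $2m\tau_c$ remains, on which this
integrand is at most $2C$. As $\norm{z(s)-p}\le Ch$ on the window,
\begin{align*}
V(z(t))-V(z(t-h))&=\int_{t-h}^t w_{\sigma(s)}(z(s))\dd s
\le\int_{t-h}^t w_{\sigma(s)}(p)\dd s+\gamma h\\
&\le h\,w(p)+4Cm\tau_c+\gamma h\le-\rho. \qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\theta>0$ and let $X_\theta$ be compact. There is $\bar\tau>0$ such that,
for every profile $\tilde\tau\le\bar\tau$, every solution $z$ of \eqref{eq:var}
with $\bar x\in X_{\theta/2}$ stays in $X_\theta$. Moreover, for each $\eta>0$
there are $\tau^\eta,T^\eta>0$ such that all these solutions satisfy
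\[
\tilde\tau(s_0)\le\tau^\eta\quad\Longrightarrow\quad
\norm{z(t)}\le\eta\ \text{ for all }t\ge s_0+T^\eta .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:back} with $c=\theta$ and put $\bar\tau:=\tau_\theta$.
Suppose that $z$ leaves the open set $\{x\in D:V(x)<\theta\}$ for the first
time at $t$. Since $X_\theta$ is compact, $z(t)\in X_\theta$ and
$V(z(t))=\theta$. Then $t>h$ by (a), and (b) gives $V(z(t-h))>\theta$, which is
impossible.

Given $\eta$, choose $c\in(0,\theta]$ so small that $\norm{x}\le\eta$ on $X_c$.
This is possible because $V$ is positive on the compact set
$X_\theta\cap\{\norm{x}\ge\eta\}$. Take $h,\rho,\tau_c$ from Lemma
\ref{lem:back} for this $c$, and put $\tau^\eta:=\tau_c$. If
$\tilde\tau(s_0)\le\tau_c$, then (b) gives
\[
V(z(t))\le\max\{c,\ V(z(t-h))-\rho\}\qquad\text{for all }t\ge s_0+h .
\]
Hence $V(z(t))\le\max\{c,\theta-n\rho\}$ for all $t\ge s_0+nh$ and
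$n=0,1,2,\dots$, and $T^\eta:=\lceil\theta/\rho\rceil h$ has the required
property.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\leavevmode

\noindent$\bullet$ \textbf{Step-I (constants):}
Choose $r\in(0,R]$ so that $\norm{x}\le\eps$ on $B_r$, and $\Delta>0$ so that
$\norm{x}\le\Delta$ implies $|x|\le r/2$. Let $M$ bound all the $|F_k|$ on
$B_r$. By uniform continuity there is $\bar\tau>0$ such that $Mm\bar\tau<r/2$
and
\begin{equation}\label{eq:uc}
|F_k(x)-F_k(p)|\le\lambda r
\quad\text{whenever }k\in[m],\ x,p\in B_r,\ |x-p|\le Mm\bar\tau .
\end{equation}

\noindent$\bullet$ \textbf{Step-II (the last sweep):}
Let $\tau\le\bar\tau$ and $\norm{\bar x}\le\Delta$. Suppose that there is a
first time $t$ with $|y(t)|=r$, and put $p:=y(t)$. Until then the speed of $y$
is at most $M$. Hence $t>m\tau$, and $|y(s)-p|\le Mm\bar\tau$ for
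$s\in[t-m\tau,t]$. Since $|y(t-m\tau)|<r$, the Cauchy--Schwarz inequality
followed by \eqref{eq:uc}, \eqref{eq:sweep} and \eqref{eq:inward} gives
\begin{align*}
0<\ip{p}{p-y(t-m\tau)}
&=\int_{t-m\tau}^{t}\ip{p}{F_{\sigma(s)}(y(s))}\dd s\\
&\le\int_{t-m\tau}^{t}\bigl(\ip{p}{F_{\sigma(s)}(p)}+\lambda r^2\bigr)\dd s\\
&=m\tau\bigl(\ip{p}{F(p)}+\lambda r^2\bigr)\le0 .
\end{align*}
This is a contradiction. So $y$ stays in $B_r$, exists for all $t\ge0$, and
satisfies $\norm{y(t)}\le\eps$. \qed

\subsection{Proof of Proposition \ref{prop:exp}}\label{app:exp}
\leavevmode

\noindent$\bullet$ \textbf{Step-I:}
Suppose that $t\ge h$ and that $y$ lies in $B_R$ on $[t-h,t]$. Put $p:=y(t)$
and $\mu:=\max_{[t-h,t]}|y|$. Since $|F_k(x)|\le L|x|$ on $B_R$, we have
$|y(s)-p|\le L\mu(t-s)$ on this window. The computation of \S\ref{app:main}
becomes
\begin{align*}
|p|^2-|p|\mu\le\ip{p}{p-y(t-h)}
&\le h\ip{p}{F(p)}+|p|\int_{t-h}^tL^2\mu\,(t-s)\dd s\\
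&\le-\lambda h|p|^2+\tfrac12L^2h^2|p|\mu .
\end{align*}
Therefore
\begin{equation}\label{eq:window}
|y(t)|\le q\max_{[t-h,t]}|y| .
\end{equation}
Inequalities of this form are the basis of the trajectory based approach of
Mazenc and Malisoff \cite{MM15}; we draw the conclusion directly.

\noindent$\bullet$ \textbf{Step-II:}
If $\bar x=0$, then $y\equiv0$ by uniqueness. Otherwise put
$b:=e^2|\bar x|\le R$. While $y$ stays in $B_R$ we have
$\frac{\mathrm d}{\mathrm dt}|y|^2\le2L|y|^2$, and so
$|y(t)|\le e^{Lt}|\bar x|$. Also $\lambda\le L$ by \eqref{eq:inward}, so
$Lh<2$. A first time $t$ with $|y(t)|=b$ would thus satisfy $t>h$, and
\eqref{eq:window} would give $b\le qb$, which is false. Hence $|y|<b$ at all
times. By \eqref{eq:window}, the numbers $b_n:=\sup_{t\ge nh}|y(t)|$ satisfy
$b_{n+1}\le qb_n$, so $b_n\le q^nb$. \qed

\subsection{Proof of Theorem \ref{thm:as}}\label{app:as}
By \eqref{eq:inward}, $V(x):=|x|^2$ is a Lyapunov function on $\{|x|<R\}$.
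Choose $r\in(0,R)$ with $\norm{x}\le\eps$ on $B_r$, and put $\theta:=r^2$, so
that $X_\theta=B_r$. Choose $\Delta$ so that $\norm{x}\le\Delta$ implies
$x\in X_{\theta/2}$, and take $\bar\tau$ from Lemma \ref{lem:conv}. That lemma
gives the first assertion. Given $\eta$, pick $s_0$ with
$\tau'(s_0)\le\tau^\eta$. Then $\tilde\tau(s_0)\le\tau^\eta$ for every
$\tilde\tau\le\tau'$, and the second assertion holds with
$\tilde T:=s_0+T^\eta$. \qed

\subsection{Proof of Theorem \ref{thm:basin}}\label{app:basin}
We use the classical converse Lyapunov theorem, which \cite{MSC19} also invokes
to formulate its Theorem 2.11. It states that if $F$ is locally Lipschitz and
$0$ is an asymptotically stable equilibrium of $\dot x=F(x)$, then there is a
smooth Lyapunov function $V$ on the open basin $\mathcal D$ all of whose
sublevel sets are compact \cite[Theorem 4.17]{Kha02}. Its hypotheses hold by
\ref{H:3} and \eqref{eq:inward}. Choose $\theta>0$ with $K\subset X_{\theta/2}$
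and take $\bar\tau$ from Lemma \ref{lem:conv}. A profile tending to $0$
eventually falls below every $\tau^\eta$, which proves the first assertion.

For the second, choose $\eta$ so that $\norm{x}\le\eta$ implies
$|x|\le e^{-2}R$. Decrease $\bar\tau$ so that $\bar\tau\le\tau^\eta$ and
$m\bar\tau<2\lambda/L^2$. A constant $\tau\le\bar\tau$ is a profile, so Lemma
\ref{lem:conv} gives $|y(t)|\le e^{-2}R$ for all $t\ge T^\eta$. Since the
schedule has period $m\tau$, Proposition \ref{prop:exp} applies from any
multiple of $m\tau$ beyond $T^\eta$. \qed

\end{document}
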